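# From Atoms to Cycles: The Optimal Order of Noise Levels in Diffusion Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Once we have decided how often a diffusion model sees each noise level, does it matter in which order it sees them? Ambrogioni et al. (2026) study the best distribution from which to draw noise levels independently, for averaged SGD with frozen features. We show that the same algorithm can do strictly better, at leading order in the number of steps, by changing only the sequence of levels. Our first result identifies the optimum over all data-independent sequences: it is the value of an explicit periodic control problem, and slowly varying curricula gain nothing. Our second result is an area law for short cycles. For Gaussian data with unknown mean and covariance, and for products of balanced two-point mixtures, every schedule with at least three levels is improved by short repeated sweeps from high to low noise, and worsened by the reverse sweeps. Our third result gives the size of the effect. Under exact feature–noise decoupling, the largest possible gain over the best independent schedule is $(1+o(1))\rho/\log\rho$, where $\rho$ is the dynamic range of the denoising error. Without decoupling, ordering can beat every combination of schedule and loss weighting by an unbounded factor.

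## 1 Introduction

Diffusion models are usually trained by drawing a fresh noise level at every step from a fixed distribution. Ambrogioni et al. (2026) turned the choice of this distribution into a precise optimization problem. Each level $t$ contributes a curvature matrix $A_t$ and a gradient-noise matrix $B_t$, and the asymptotic error of averaged SGD depends on the schedule through the averages of these two matrices. The problem therefore lives on the convex hull of the operator curve $t\mapsto(A_t,B_t)$, and it has a minimizer with finitely many atoms.

A convex hull does not record the direction in which a curve is traversed. In this paper we ask whether training does. One might expect that it does not, since all levels share the same target and all iterates receive the same weight in the average. However, a gradient error stays in the iterates until the curvature of *later* steps removes it. Its weight in the final average is its lifetime, and this depends on which levels come next.

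### 1.1 Contributions

We keep the frozen-feature model, the optimizer, the unweighted training loss and the ELBO criterion of Ambrogioni et al. We drop only the requirement that the levels be i.i.d.

**Optimal ordering: cycles.** We derive an error formula that holds uniformly over all sequences of levels. It implies that the best attainable constant is an infimum over periodic sequences, with periods comparable to the inverse step size (Theorem 5.1). Curricula with a bounded number of i.i.d. stages never beat the atomic optimum (Proposition 5.2).

**Direction: from high to low noise.** The first-order effect of a short cycle is a signed area, which changes sign when the cycle is reversed (Proposition 6.1). For two standard families we prove that the descending direction is always the favorable one (Theorem 6.2). In these families, an i.i.d. schedule with three or more atoms is never optimal among sequences.

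**Size: a sharp bound and two separations.** Under feature–noise decoupling we determine the largest possible gain, including its leading constant (Theorem 7.1). We also show that ordering cannot in general be replaced by loss weighting, and that its gain is unbounded already for exponential families with two parameters (Proposition 7.2).

## 2 Related Work

Most work on training schedules selects a fixed distribution or weighting of noise levels (Kingma et al., 2021; Karras et al., 2022; Hang et al., 2023), or adapts it to an estimated entropy profile (Raya et al., 2026). Kim et al. (2024) find empirically that a staged curriculum from high to low noise improves training. Mignacco and Mori (2025) use optimal control to compute noise schedules for denoising autoencoders, targeting the final iterate at a finite horizon in a high-dimensional limit. Outside diffusion, Song et al. (2015) show that for step sizes $c/n$ the better order of a clean and a noisy dataset depends on $c$. Dai et al. (2026) report benefits of cyclic data schedules for language models, and Sweeney (2026) predicts transfer order from Lie brackets of mean gradients. Those brackets vanish at a common minimizer, whereas our effect couples curvature to gradient *noise*. For averaged SGD, the sandwich covariance is due to Polyak and Juditsky (1992). Hu et al. (2022) compare Markovian and shuffled inputs through the long-run covariance of the gradients at the optimum. Here those gradients are martingale differences, so their long-run covariance does not depend on the order. Our tools adapt classical ideas from control. Periodic operation can outperform the best steady state (Bittanti et al., 1973; Colonius, 1988), and our area term is an obstruction of the kind found by Goh (1966). The closest work is Ambrogioni et al. (2026), whose optimum is the benchmark throughout. To our knowledge, the optimal asymptotic constant over orderings has not been determined before.

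## 3 Diffusion training with frozen features

We use the noise variance as time. Thus $x_t=x_0+\sqrt t\,z$, with $x_0\sim\phi$, $z\sim\mathcal N(0,I_d)$, and $t$ in a window $\mathcal T=[t_{\min},t_{\max}]\subset(0,\infty)$. The ELBO weight is $\dot{\mathrm{SNR}}(t)=1/(2t^2)$. Let $f_t(x_t)$ and $\Sigma_t(x_t)$ be the posterior mean and covariance of $x_0$.

**Assumption A (Well-specified frozen features).** The denoiser is $s_\theta(x,t)=f_t(x)+J_t(x)(\theta-\theta^\star)$, with $\theta\in\mathbb R^p$ and $\sup_t\mathbb E\|J_t(x_t)\|^4<\infty$. The matrices
$$A_t=\mathbb E[J_t^\top J_t],\qquad B_t=\mathbb E[J_t^\top\Sigma_tJ_t]$$
are finite and continuous in $t$, and $A_t\succeq\lambda I$ for some $\lambda>0$.

This assumption is in force throughout. A parametric family of data distributions always enters through the linearization of its denoiser at $\theta^\star$.

Step $n$ draws a fresh pair $(x_0,z)$, uses the level $t_n$, and takes a gradient step on $\frac12\|s_\theta(x_{t_n},t_n)-x_0\|^2$. The step size is $\eta_n=\eta_1n^{-\alpha}$ with $\frac12<\alpha<1$, and $\theta_1$ is fixed. The error $e_n=\theta_n-\theta^\star$ satisfies
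$$e_{n+1}=e_n-\eta_nG_ne_n+\eta_n\xi_n,\qquad G_n=J_{t_n}^\top J_{t_n},\quad \xi_n=J_{t_n}^\top(x_0-f_{t_n}).\tag{1}$$

A *curriculum* is any sequence $(t_1,\dots,t_K)$, deterministic or random, that is independent of the pairs $(x_0,z)$. It may depend on the model and on $K$. We judge it by the rescaled ELBO-weighted prediction error of the averaged iterate,
$$\mathcal R_K=K\,\mathbb E[\bar e_K^\top\bar A\,\bar e_K],\qquad \bar e_K=\frac1K\sum_{n\le K}e_n,\qquad \bar A=\int_{\mathcal T}\dot{\mathrm{SNR}}(t)A_t\,dt .$$
For i.i.d. levels with law $\mu$, the limit of $\mathcal R_K$ is the objective of Ambrogioni et al.,
$$\mathcal J(\mu)=\operatorname{Tr}\big(\bar A\,H[\mu]^{-1}\Gamma[\mu]H[\mu]^{-1}\big),\qquad H[\mu]=\int A_t\,d\mu,\quad\Gamma[\mu]=\int B_t\,d\mu .$$
We write $\mathcal J^*=\min_\mu\mathcal J(\mu)$.

We call a model *diagonal* if all $A_t$ and $B_t$ are diagonal in one orthonormal basis, with entries $a_j(t)$ and $b_j(t)$. In that case $\mathcal J=\sum_j\mathcal J_j$, where $\mathcal J_j(\mu)=\bar A_j\int b_j\,d\mu\big/\big(\int a_j\,d\mu\big)^2$.

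## 4 Asymptotic error under an arbitrary ordering

The natural clock for SGD is the accumulated step size $u_n=\sum_{k<n}\eta_k$. A *path* is a measurable family $(\nu_u)_{u\ge0}$ of probability measures on $\mathcal T$. It generates the curriculum with independent levels
$$t_n\sim\mu_n:=\frac1{\eta_n}\int_{u_n}^{u_{n+1}}\nu_u\,du .$$
Every deterministic curriculum is generated by a piecewise constant path of point masses. Write $A(u)=H[\nu_u]$ and $B(u)=\Gamma[\nu_u]$.

**The lifetime matrix.** Let $\Phi(r,u)$ solve $\partial_r\Phi=-A(r)\Phi$ with $\Phi(u,u)=I$. Then $\|\Phi(r,u)\|\le e^{-\lambda(r-u)}$ for $r\ge u$. Define $\Lambda(u)=\int_u^\infty\Phi(r,u)\,dr$, the accumulated response to an error injected at time $u$. It satisfies $\|\Lambda\|\le1/\lambda$ and, almost everywhere,
$$\Lambda'(u)=\Lambda(u)A(u)-I .\tag{2}$$
Any solution of $D'=DA$ on $[u,w]$ has $D(u)=D(w)\Phi(w,u)$, so
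$$\|D(u)\|\le e^{-\lambda(w-u)}\|D(w)\|.\tag{3}$$
In particular, $\Lambda$ is the only bounded solution of (2). We define the running cost
$$Q(u)=\operatorname{Tr}\big(\bar A\,\Lambda(u)B(u)\Lambda(u)^\top\big).$$

**Lemma 4.1 (Uniform error formula).** *Let $\omega_K(u)=1/(K\eta_n)$ for $u\in[u_n,u_{n+1})$. Uniformly over all paths,*
$$\mathcal R_K=\int_0^{u_{K+1}}Q(u)\,\omega_K(u)\,du+o(1).$$

*Proof.* All constants below are independent of the path. Put $H_n=H[\mu_n]$ and $\Lambda_n=\Lambda(u_n)$.

**Step 1 – Stability.** Given the past, $G_n$ has mean $H_n$ and $\xi_n$ has mean zero. Hence (1) gives
$$\mathbb E\|e_{n+1}\|^2\le(1-2\lambda\eta_n+C\eta_n^2)\,\mathbb E\|e_n\|^2+C\eta_n^2 .$$
Since $\eta_n-\eta_{n+1}=o(\eta_n^2)$, induction yields $\mathbb E\|e_n\|^2\le C'\eta_n$.

**Step 2 – Summation by parts.** We adapt the argument of Polyak and Juditsky (1992), with $\Lambda_{n+1}$ in place of an inverse Hessian. By (2), $\Lambda$ is Lipschitz and
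$$\Lambda_{n+1}-\Lambda_n=\eta_n(\Lambda_{n+1}H_n-I)+O(\eta_n^2).$$
Let $\zeta_n=(H_n-G_n)e_n$. Combining the last display with (1) gives
$$e_n=\Lambda_{n+1}\xi_n+\Lambda_{n+1}\zeta_n-\frac{\Lambda_{n+1}e_{n+1}-\Lambda_ne_n}{\eta_n}+O(\eta_n\|e_n\|).$$
We sum over $n\le K$ and bound the last three terms in $L^2$, using Step 1. The $\zeta_n$ are martingale differences, so the first contributes $O(K^{(1-\alpha)/2})$. After summation by parts, the second contributes
$$O\Big(\eta_K^{-1/2}+\sum_{2\le n\le K}(\eta_n^{-1}-\eta_{n-1}^{-1})\eta_n^{1/2}\Big)=O(K^{\alpha/2}).$$
The third contributes $O(\sum_n\eta_n^{3/2})=O(K^{1/4})$. All three are $o(\sqrt K)$.

**Step 3 – The leading term.** The $\xi_n$ are independent and centered, with covariances $\Gamma[\mu_n]$. Therefore
$$\mathcal R_K=\frac1K\sum_{n\le K}\operatorname{Tr}\big(\bar A\Lambda_{n+1}\Gamma[\mu_n]\Lambda_{n+1}^\top\big)+o(1).$$
The $n$-th summand equals $\eta_n^{-1}\int_{u_n}^{u_{n+1}}Q\,du+O(\eta_n)$. ∎

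For the constant path $\nu_u=\mu$ we have $\Lambda=H[\mu]^{-1}$, and the lemma recovers $\mathcal J(\mu)$.

## 5 Optimal asymptotic ordering

A *cycle* is a measurable function $u\mapsto t(u)\in\mathcal T$ with some period $P>0$, identified with the path $\nu_u=\delta_{t(u)}$. Near step $n$, one period lasts about $P/\eta_n$ steps. The *schedule* of the cycle is the law of $t(u)$ for $u$ uniform on $[0,P]$. By uniqueness, its lifetime matrix is periodic. We define its cost and the optimal cost by
$$\mathcal C=\frac1P\int_0^P\operatorname{Tr}\big(\bar A\,\Lambda B_{t(u)}\Lambda^\top\big)\,du,\qquad \mathcal C^*=\inf_{\text{cycles}}\mathcal C .$$
Neither quantity depends on the step sizes.

**Theorem 5.1 (Cycles are asymptotically optimal).** *For every cycle, $\mathcal R_K\to\mathcal C$. Moreover,*
$$\lim_{K\to\infty}\ \inf_{\text{curricula}}\mathcal R_K=\mathcal C^*\le\mathcal J^* .$$

*Proof.* The weight $\omega_K$ is a nondecreasing probability density on $[0,u_{K+1})$. It is therefore a nonnegative combination of indicators of intervals, with coefficients summing to $1/(K\eta_K)$, which tends to zero. Consequently,
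$$\int_E(Q-c)\,du\ge-C\ \text{ for all bounded intervals }E\quad\Longrightarrow\quad\int Q\,\omega_K\,du\ge c-\frac C{K\eta_K}.\tag{4}$$
The same holds with $-Q$ in place of $Q$. For a cycle, $Q-\mathcal C$ is periodic with mean zero, so its integrals over intervals are bounded. Lemma 4.1 then gives $\mathcal R_K\to\mathcal C$, and so the limit superior of the infimum is at most $\mathcal C^*$.

For the lower bound, condition on the levels. This reduces the claim to deterministic curricula, and hence to paths of point masses. Fix such a path and an interval $E=[u,w)$. Repeating the restriction of the path to $E$ periodically gives a cycle. On $E$, the two lifetime matrices solve the same equation, so by (3) they differ at time $r$ by at most $2\lambda^{-1}e^{-\lambda(w-r)}$. It follows that
$$\int_EQ\ge|E|\,\mathcal C^*-C,$$
where $C$ depends only on the model. Now apply (4) and Lemma 4.1. Finally, $\mathcal C^*\le\mathcal J^*$ because i.i.d. sequences are curricula. ∎

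The next result describes when ordering cannot help. Its second part is the classical Gauss–Markov argument, applied to a cycle.

**Proposition 5.2 (Limits on ordering).**

*(a) Suppose the levels are independent, $t_n\sim\mu_n$, and $V_K:=\sum_{n<K}\|H[\mu_{n+1}]-H[\mu_n]\|=o(K\eta_K)$. Then*
$$\mathcal R_K=\frac1K\sum_{n\le K}\mathcal J(\mu_n)+o(1)\ge\mathcal J^*-o(1).$$

*(b) Suppose $B_t\succ0$ for all $t$. Every cycle with schedule $\mu$ satisfies*
$$\mathcal C\ge\operatorname{Tr}(\bar AF^{-1}),\qquad F=\int A_tB_t^{-1}A_t\,d\mu .\tag{5}$$
*In particular, $\mathcal C^*=\mathcal J^*$ if $p=1$, or if $B_t=vA_t$ for a constant $v$.*

*Proof.* (a) Take $\nu_u=\mu_n$ on $[u_n,u_{n+1})$, and keep it constant after $u_K$. The matrix $D=\Lambda-A^{-1}$ vanishes after $u_K$ and solves $D'=DA$ between the points $u_n$. Its jumps have total norm at most $\lambda^{-2}V_K$. By (3), $\int\|D\|\,du\le\lambda^{-3}V_K$. Since $\omega_K\le1/(K\eta_K)$, we may replace $\Lambda$ by $A^{-1}$ in Lemma 4.1.

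(b) By (2), the mean of $\Lambda A$ over a period is $I$. Hence the mean of the positive semidefinite matrix
$$(\Lambda-F^{-1}AB^{-1})\,B\,(\Lambda-F^{-1}AB^{-1})^\top$$
equals the mean of $\Lambda B\Lambda^\top$ minus $F^{-1}$. This proves (5). If $p=1$, the right side of (5) is at least $\min_t\mathcal J(\delta_t)$. If $B_t=vA_t$, it equals $\mathcal J(\mu)$. ∎

## 6 From convex hulls to areas: the role of direction

### 6.1 The area law

Fix a cycle $t(r)$ with period one and schedule $\mu$. Let $\mathcal C(P)$ be the cost of $u\mapsto t(u/P)$. With $H=H[\mu]$ and $\Gamma=\Gamma[\mu]$, define
$$W=H^{-1}\bar AH^{-1},\qquad U(r)=\int_0^r(A_{t(r')}-H)\,dr',\qquad R(r)=B_{t(r)}-A_{t(r)}H^{-1}\Gamma .$$
The *descending sweep* of $\mu$ is the cycle with schedule $\mu$ that is nonincreasing on $(0,1)$. Its time reversal is the *ascending sweep*.

**Proposition 6.1 (Area law).** *As $P\to0$,*
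$$\mathcal C(P)=\mathcal J(\mu)-P\,\Omega+O(P^2),\qquad\Omega=-2\int_0^1\operatorname{Tr}\big(W\,U(r)R(r)\big)\,dr .$$
*Reversing the cycle changes the sign of $\Omega$. For the descending sweep in a diagonal model,*
$$\Omega=\sum_jW_j\int_{t_1<t_2<t_3}\Delta_j\,d\mu^{\otimes3},\qquad \Delta_j(t_1,t_2,t_3)=\det\big[\,1,\ a_j(t_i),\ b_j(t_i)\,\big]_{i=1}^3 .\tag{6}$$

The determinant $\Delta_j$ is twice the signed area of a triangle inscribed in the $j$-th operator curve.

*Proof.* In the variable $r=u/P$, equation (2) reads $d\Lambda/dr=P(\Lambda A-I)$, and periodicity gives $\int_0^1\Lambda A\,dr=I$. Since $\|\Lambda\|\le1/\lambda$, these two facts imply $\Lambda=H^{-1}+O(P)$. Substituting this back gives $\Lambda(r)=\Lambda(0)+PH^{-1}U(r)+O(P^2)$. The integral constraint then determines $\Lambda(0)$, and we obtain
$$\Lambda(r)=H^{-1}+P\Lambda_1(r)+O(P^2),\qquad\Lambda_1=H^{-1}\Big(U-\Big(\int_0^1UA\Big)H^{-1}\Big).$$
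Thus $\int\Lambda_1B=H^{-1}\int UR$, which yields the expansion. Reversal replaces $U(r)$ by $-U(1-r)$ and $R(r)$ by $R(1-r)$.

In a diagonal model, fix a coordinate and let $\tilde a(r),\tilde b(r)$ be $a_j(t(r)),b_j(t(r))$ minus their means. Then $R=\tilde b-\tilde a\,\Gamma/H$ and $\int U\tilde a=\int UU'=0$. Also $U(r_2)=\frac12\int\operatorname{sgn}(r_2-r_1)\tilde a(r_1)\,dr_1$. The coordinate therefore contributes $W_jX$ to $\Omega$, where
$$X=\iint\operatorname{sgn}(r_1-r_2)\,\tilde a(r_1)\tilde b(r_2)\,dr_1\,dr_2 .$$
With sums over cyclic permutations of $(1,2,3)$, we have
$$\Delta_j(t(r_1),t(r_2),t(r_3))=\sum_{\rm cyc}\big(\tilde a(r_1)\tilde b(r_2)-\tilde a(r_2)\tilde b(r_1)\big).$$
The function $\chi=\sum_{\rm cyc}\operatorname{sgn}(r_1-r_2)$ is antisymmetric and equals $1$ on $\{r_1>r_2>r_3\}$. Hence $\iiint\chi\Delta_j=6\iiint_{r_1>r_2>r_3}\Delta_j$. Expanding the product and using $\int\tilde a=\int\tilde b=0$ also gives $\iiint\chi\Delta_j=6X$. Formula (6) follows, because $t(r)$ is nonincreasing and ties contribute zero. ∎

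In any model, therefore, $\mathcal C^*<\mathcal J^*$ as soon as some arrangement of an optimal schedule has $\Omega\ne0$.

### 6.2 The descending sweep

We now determine the sign of $\Omega$ in two families.

- **Gaussian.** The data are $\mathcal N(m,S)$ with $S\succ0$, in any dimension. The parameters are $m$ and $S$, with the Euclidean and Frobenius inner products. Some of their coordinates in an eigenbasis of the true covariance may be held fixed.
- **Dirac mixture.** The data have independent coordinates. The $j$-th takes the values $\pm r_j$, with $r_j>0$, with probabilities proportional to $e^{\pm\theta_j}$. The true parameter is $\theta^\star=0$.

**Theorem 6.2 (High noise first).** *In either family, let $\mu$ be any schedule whose support has at least three points. For all sufficiently small $P>0$,*
$$\mathcal C_{\rm descending}(P)<\mathcal J(\mu)<\mathcal C_{\rm ascending}(P).$$

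*Proof.* Appendix A shows that both families are diagonal and that $\Delta_j>0$ whenever $t_1<t_2<t_3$. This set of triples has positive $\mu^{\otimes3}$ measure, and $W_j>0$. Hence $\Omega>0$ by (6). ∎

**Application to the atomic optimum.** Optimal schedules do need three levels once the data have three separated scales. Take centered Gaussian data with independent coordinates and unknown variances $s=1,L,L^2$, and let $\mathcal T=[1,L^2]$. The coordinate with variance $s$ has
$$a=\frac{t^2}{(s+t)^3},\qquad b=\frac{st^3}{(s+t)^4},\qquad\bar A\asymp s^{-2}.$$
The uniform schedule on $\{1,L,L^2\}$ has $\int a\,d\mu\ge1/(24s)$ and $\int b\,d\mu\le1$, so $\mathcal J^*=O(1)$ as $L\to\infty$. For any schedule, Cauchy–Schwarz gives
$$\mathcal J_j(\mu)\ge\frac{\bar A}{\int a^2/b\,d\mu}\gtrsim\Big(\int\frac{st}{(s+t)^2}\,d\mu\Big)^{-1}.$$
If $\mu$ is supported on at most two points, one of the variances differs from both by a factor of at least $\sqrt L$. Then $\mathcal J(\mu)\gtrsim\sqrt L$. For large $L$, every minimizer therefore has at least three support points, and $\mathcal C^*<\mathcal J^*$.

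## 7 The size of the gain

### 7.1 A sharp bound under feature–noise decoupling

**Assumption B (Exact decoupling).** There is a scalar function $v>0$ such that $B_t=v(t)A_t$.

This is a matrix version of the decoupling approximation of Ambrogioni et al. It holds with $v(t)=\mathrm{MMSE}(t)/d$ when $\Sigma_t$ is independent of $J_t$ and has isotropic mean. For example, it holds for isotropic Gaussian data with arbitrary features.

Let $\operatorname{Gain}(\rho)$ be the supremum of $\mathcal J^*/\mathcal C^*$ over all data, windows and models that satisfy Assumptions A and B with $\max v/\min v\le\rho$.

**Theorem 7.1 (Largest gain from ordering).** *As $\rho\to\infty$,*
$$\operatorname{Gain}(\rho)=(1+o(1))\,\frac{\rho}{\log\rho}.$$
*The lower bound holds already for standard Gaussian data.*

*Proof.* The lower bound is constructed in Appendix B. For the upper bound, note that rescaling $v$ does not change $\mathcal J^*/\mathcal C^*$, so we may assume $1\le v\le\rho$. Put $\ell=\log\rho$ and $v_0=\rho/\ell^2$. Given a cycle with schedule $\mu$, let
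$$H_-=\int_{v\le v_0}A_t\,d\mu,\qquad H_+=\int_{v>v_0}A_t\,d\mu .$$
Since $H_-+H_+\succ0$, there is an invertible $M$ with $H_-=M\operatorname{diag}(x_j)M^\top$ and $H_+=M\operatorname{diag}(y_j)M^\top$. Here $x_j,y_j\ge0$ and $x_j+y_j>0$. Let $c_j=(M^{-1}\bar AM^{-\top})_{jj}>0$. In (5) we have $F\preceq H_-+H_+/v_0$, so
$$\mathcal C\ge\sum_j\frac{c_j}{x_j+y_j/v_0}.\tag{7}$$

We now build an i.i.d. competitor. Multiply the part of $\mu$ on $\{v>v_0\}$ by $w\in(0,1]$ and renormalize. Renormalizing multiplies the sandwich by the total mass, which is at most one. Hence
$$\mathcal J^*\le\sum_jc_j\,\frac{v_0x_j+w\rho y_j}{(x_j+wy_j)^2}.\tag{8}$$
The ratio of the $j$-th term of (8) to the $j$-th term of (7) is at most
$$v_0+\frac1{4w}+\frac{\ell^2}w+\rho\,\frac{wx_jy_j}{(x_j+wy_j)^2}.$$
Average over $w\in[\ell^4/\rho,1]$, with $\log w$ uniformly distributed. The first three terms sum to at most $3\rho/\ell^2$. Since $\int_0^\infty xy\,(x+wy)^{-2}dw\le1$, the last term averages to at most $\rho/(\ell-4\log\ell)$. Thus $\mathcal J^*\le(1+o(1))(\rho/\ell)\,\mathcal C$, uniformly over models and cycles. ∎

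### 7.2 Ordering versus loss weighting

A loss weight $w(t)\ge0$ replaces $(A_t,B_t)$ by $(wA_t,w^2B_t)$ during training and leaves $\bar A$ unchanged. Denote the resulting i.i.d. objective by $\mathcal J(\mu,w)$. Under Assumption B, the weight $1/v$ attains the floor (5), so ordering achieves nothing that weighting cannot. In general, however, a cycle can act differently on different parameters.

**Slow and fast coordinates.** In a diagonal model, multiply some of the features by $\varepsilon$ and call those coordinates slow. This multiplies their $a_j$, $b_j$ and $\bar A_j$ by $\varepsilon^2$, and leaves $\mathcal J(\mu,w)$ unchanged. By rescaling time in (2), their cost at period $P$ becomes their original cost at period $\varepsilon^2P$.

Now sweep a finitely supported $\mu$ with $P=1/\varepsilon$, and let $\varepsilon\to0$. Proposition 6.1 applies to the slow coordinates. For the others, (3) gives $\int_0^P|\Lambda_j-1/a_j|\,du=O(1)$. Therefore
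$$\mathcal C\ \longrightarrow\ \sum_{j\text{ slow}}\mathcal J_j(\mu)+\sum_{j\text{ fast}}\int\mathcal J_j(\delta_t)\,d\mu(t).\tag{9}$$

**Proposition 7.2 (Two separations).**

*(a) The ratio $\inf_{\mu,w}\mathcal J(\mu,w)\big/\mathcal C^*$ is unbounded over Gaussian data with time-independent linear features.*

*(b) The ratio $\mathcal J^*/\mathcal C^*$ is unbounded over exponential families on $\mathbb R^2$ with two parameters.*

*Proof.* Let $N$ be a large integer. We compute all entries at $\varepsilon=1$ and then apply (9).

(a) The data are centered Gaussian with independent coordinates $0,\dots,N+1$, of variances $N,1,\dots,1,N^2$. Let $\mathcal T=[1,N^2]$. For $1\le j\le N+1$, the $j$-th parameter adds $(\theta_j-\theta_j^\star)\,x_t^{(0)}$ to output $j$. The first $N$ parameters are slow.

The model is diagonal. Every coordinate has $a_j=a:=N+t$, and hence the same value $\bar a$ of $\bar A_j$. Moreover $b_j=v_ja$, where
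$$v_j=\frac t{1+t}\in[\tfrac12,1]\quad(j\le N),\qquad v_{N+1}=\frac{N^2t}{N^2+t}\in[\tfrac t2,t].$$
Thus $\sum_jv_j\ge a/2$, and for every schedule and weight,
$$\mathcal J(\mu,w)\ge\frac{\bar a}2\,\frac{\int w^2a^2\,d\mu}{(\int wa\,d\mu)^2}\ge\frac{\bar a}2 .$$
In (9), put mass $N^{-1/2}$ at $t=N^2$ and the rest at $t=1$. Then $\int a\,d\mu\ge N^{3/2}$, so the slow coordinates cost at most $\bar aN^{-1/2}$ in total. The fast coordinate costs at most $\bar a(N^{-1}+N^{-1/2})$. For small $\varepsilon$, the ratio is at least $\sqrt N/6$.

(b) Take $\theta^\star=0$ in the family
$$\phi_\theta(x)\propto\exp\Big(\varepsilon\theta_1x^{(1)}+\theta_2\big(x^{(2)}/N+\cos(N^3x^{(2)})\big)-\tfrac12\|x\|^2\Big).$$
Choose the window so that $q=t/(1+t)$ ranges over $[N^{-6},\frac12]$. The posterior is $\mathcal N(Y,qI)$ with $Y\sim\mathcal N(0,(1-q)I)$. By Gaussian integration by parts, the feature of a sufficient statistic $g$ is $\operatorname{Cov}(x_0,g\mid x_t)=q\,\mathbb E[\nabla g\mid x_t]$. The model is therefore diagonal, with $b_j=qa_j$ and
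$$a_1=q^2,\qquad a_2=q^2\Big(N^{-2}+N^6e^{-N^6q}\,\mathbb E\sin^2(N^3Y^{(2)})\Big).$$
The expectation lies in $[\frac14,\frac12]$. Since $\dot{\mathrm{SNR}}\,dt=dq/(2q^2)$, both $\bar A_1$ and $\bar A_2$ are of order one.

For any $\mu$, let $y=\int q^2d\mu\le1$, so that $\int q^3d\mu\ge y^{3/2}$. If $y\le N^{-4}$, then $\mathcal J_1\gtrsim y^{-1/2}\ge N^2$. Otherwise,
$$\int a_2\,d\mu\le N^{-2}y+N^{-6}\le2N^{-2}y,\qquad\int b_2\,d\mu\ge N^{-2}y^{3/2},$$
and so $\mathcal J_2\gtrsim N^2$. Hence $\mathcal J^*\gtrsim N^2$.

In (9), put mass $1/N$ at $q=\frac12$ and the rest at $q=N^{-6}$. Then $\mathcal J_1(\mu)=O(N)$. The value $\mathcal J_2(\delta_t)=\bar A_2q/a_2$ is $O(N^2)$ at the high level and $O(1)$ at the low level. Thus $\mathcal C^*=O(N)$ for small $\varepsilon$. ∎

By Proposition 5.2(b), two parameters is the smallest number for which a gain is possible when $B_t\succ0$.

## 8 Discussion

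The atomic schedule is optimal among i.i.d. schedules and remains optimal among slowly varying curricula. It can be beaten when the noise level changes on the time scale on which SGD forgets its errors. On that scale, the inverse curvature in the sandwich formula is replaced by the lifetime matrix, and cycles capture all of the possible gain. In the families where we determined the sign, the favorable direction runs from high to low noise, as generation does.

**Limitations.** Our results concern well-specified frozen features, plain averaged SGD, and orderings that do not depend on the training samples. They are asymptotic and require many periods within a run. In particular, they do not contradict finite-time benefits of staged curricula. Theorem 6.2 gives the sign of the effect for short periods and does not show that it is large. The large gains in Section 7 come from constructed, ill-conditioned models, in which the asymptotic regime may begin late. We have not run experiments.

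**Open problems.** We do not know whether the descending sweep beats the ascending one at every period for Gaussian data, or whether monotone sweeps approach $\mathcal C^*$ there. It would also be useful to determine the sign of $\Omega$ for trained network features, and to find the analogue of the lifetime equation for momentum and adaptive optimizers.

## Appendix A: Convexity of the Operator Curves

This appendix proves that $\Delta_j>0$ on increasing triples in the two families of Section 6.2. We use two standard facts (Karlin, 1968). First, $\det[e^{t_iz_k}]>0$ whenever both sequences are strictly increasing. In particular,
$$\det[\,1,\ q_i^2,\ q_i^3\,]>0\qquad\text{for }0<q_1<q_2<q_3.\tag{10}$$
Second, for integrable products, the composition formula states that
$$\det\Big[\int h_ig_k\,d\pi\Big]=\int_{z_1<z_2<z_3}\det[h_i(z_l)]\,\det[g_k(z_l)]\,d\pi^{\otimes3}.\tag{11}$$

### A.1 Gaussian data

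The denoiser is $m+S(S+tI)^{-1}(x-m)$, and $\Sigma_t=tS(S+tI)^{-1}$. The derivative of the denoiser in the direction $(h,E)$, with $E$ symmetric, is
$$t(S+tI)^{-1}\big(h+E(S+tI)^{-1}(x-m)\big).$$
Work in an eigenbasis of $S$, with eigenvalues $s_i$, and put $q_i=t/(s_i+t)$. The quadratic forms of $A_t$ and $B_t$ are, respectively,
$$\sum_iq_i^2h_i^2+\sum_{i,j}\frac{t^2E_{ij}^2}{(s_i+t)^2(s_j+t)},\qquad\sum_is_iq_i^3h_i^2+\sum_{i,j}\frac{s_it^3E_{ij}^2}{(s_i+t)^3(s_j+t)} .$$
The model is therefore diagonal. For the mean coordinates, the claim follows from (10), since $q_i$ increases with $t$.

For the coordinate $E_{ij}=E_{ji}$, including the case $i=j$, put
$$y=\frac t{\sqrt{s_is_j}},\qquad k=\frac{s_i+s_j}{\sqrt{s_is_j}}\ge2,\qquad D=y^2+ky+1 .$$
Up to positive constant factors,
$$a=\frac{y^2(2y+k)}{2D^2},\qquad b=\frac{y^3(ky^2+4y+k)}{D^3}.$$
Both functions vanish at $0$ and at $\infty$. Differentiation gives $(a',b')=yD^{-4}\sum_{n=0}^5\mathbf v_ny^n$, where $\mathbf v_0,\dots,\mathbf v_5$ are
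$$(k,0),\quad(k^2+3,\,3k),\quad(4k,\,16),\quad(2,\,6k),\quad(-k,\,2k^2-8),\quad(-1,-k).$$
The first four have slopes $0<3k/(k^2+3)<4/k<3k$. The fifth has polar angle in $(\pi/2,\pi]$, and the sixth in $(\pi,3\pi/2)$. The angles thus increase through less than one full turn, so a nonzero linear functional changes sign at most twice along the list. By Descartes' rule of signs, every nontrivial combination $g=c_1a+c_2b$ has at most two critical points in $(0,\infty)$.

Suppose the determinant vanishes at some $y_1<y_2<y_3$. Then some such $g$ takes the same value at all three points. Its derivative changes sign in each of the two gaps and has no other zeros. It therefore has the same strict sign on $(0,y_1)$ and on $(y_3,\infty)$. This is impossible, because the increments $g(y_1)-g(0)$ and $g(\infty)-g(y_3)$ sum to zero.

The set of increasing triples is connected, so the determinant has constant sign. As $y\to0$ we have $a\sim ky^2/2$ and $b\sim ky^3$. Evaluating at $(\epsilon,2\epsilon,3\epsilon)$ for small $\epsilon$ and using (10) shows that the sign is positive.

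### A.2 Dirac mixtures

The coordinates are independent, so the model is diagonal. A coordinate with values $\pm r$ has denoiser $r\tanh(\theta+Y)$, where $Y=rx_t/t$. With $V=\operatorname{sech}^2Y$, we obtain $a=r^2\,\mathbb EV^2$ and $b=r^4\,\mathbb EV^3$.

The density of $Y$ is proportional to $\cosh(y)\,e^{-ty^2/(2r^2)}$. Hence $Z=-Y^2/(2r^2)$ has law $c(t)e^{tz}\,d\pi(z)$, where $c(t)>0$ and $\pi$ is a nonatomic measure that does not depend on $t$. Moreover, $V$ is a positive and strictly increasing function of $Z$. Apply (11) with $h_i=c(t_i)e^{t_iz}$ and $(g_1,g_2,g_3)=(1,V^2,V^3)$. Both determinants in the integrand are positive, so $\Delta_j>0$. ∎

## Appendix B: A Model Attaining the Largest Gain

This appendix proves the lower bound in Theorem 7.1. The model has two kinds of coordinates. *Private* coordinates force a good schedule to visit many high noise levels. *Shared* coordinates make those visits expensive over the whole relevant range of i.i.d. frequencies, but cheap when they come in bursts. Throughout, $\ell=\log\rho$, and $o(1)$ refers to $\rho\to\infty$.

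### B.1 Construction

Take $\phi=\mathcal N(0,I_p)$ and $J_t=\operatorname{diag}\big(\sqrt{a_j(t)}\big)$. Assumption B holds with $v(t)=t/(1+t)$. Choose the window so that $v(t_{\max})/v(t_{\min})=\rho$. Constant factors in $v$ and $\dot{\mathrm{SNR}}$ cancel in $\mathcal J^*/\mathcal C^*$, so we normalize $v(t_{\min})=1$ and $\int\dot{\mathrm{SNR}}\,dt=1$. Set
$$N=\lceil\rho\ell\rceil,\qquad\rho'=(1-1/\ell)\rho,\qquad\mathcal K=\big\{N\ell^{-2}e^{k/\ell}:\ k=0,\dots,\lceil\ell\log(\rho\ell^4)\rceil\big\}.$$
Then $|\mathcal K|=(1+o(1))\ell^2$.

Let $M$ be a large integer and put $\delta=1/(MN\rho)$. Choose continuous bumps $\psi_1,\dots,\psi_N$ with disjoint supports in $\{v\ge\rho'\}$, and points $\tau_i$, such that
$$0\le\psi_i\le1=\psi_i(\tau_i),\qquad\int\psi_i\,\dot{\mathrm{SNR}}\,dt=\delta .$$
This is possible for large $M$. We also take $M$ large enough that $(N+\max\mathcal K)\delta\le1/\ell$. Finally, $\beta\in(0,\delta)$ is chosen sufficiently small, after all other parameters.

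For each $i\le N$, block $i$ consists of:

- one shared coordinate for each $\kappa\in\mathcal K$, with $a=1-(1-\beta)\sum_k\psi_k+\kappa\psi_i$, so that $\bar A_j=1+O(1/\ell)$;
- $M$ private coordinates, with $a=\beta+\psi_i$, so that $\bar A_j\in[\delta,2\delta]$.

All these functions are continuous and at least $\beta$, so Assumption A holds.

### B.2 The cost of every i.i.d. schedule

Fix $\mu$ and let $m_i=\int\psi_i\,d\mu$. Since $\sum_im_i\le1$, all but at most $N/\ell$ blocks have $m_i\le\ell/N$. We show that each such block costs at least $(1-o(1))\rho\ell$. Put $m_*=1/(N\rho\ell)$.

Suppose first that $m_i\le m_*$. The private coordinates of the block cost at least
$$M\delta\,\frac{\rho'm_i+\beta}{(m_i+\beta)^2}\ \ge\ \frac1{N\rho}\min\Big\{\frac1{\sqrt\beta+\beta},\ \frac{\rho'}{m_*(1+\sqrt\beta)^2}\Big\},$$
where the two terms cover the cases $m_i\le\sqrt\beta$ and $m_i>\sqrt\beta$. For small $\beta$, the right side is $(1-o(1))\rho\ell$.

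Suppose next that $m_*<m_i\le\ell/N$. A shared coordinate has $\int a\,d\mu\le1+\kappa m_i$ and $\int va\,d\mu\ge\rho'\kappa m_i$. The numbers $\kappa m_i$ form a geometric grid with ratio $e^{1/\ell}$ that spans $[1/\ell,\ell]$. Within one grid step, $y/(1+y)^2$ changes by a factor of at most $e^{1/\ell}$. The shared coordinates therefore cost at least
$$(1-o(1))\,\rho\sum_{\kappa\in\mathcal K}\frac{\kappa m_i}{(1+\kappa m_i)^2}\ \ge\ (1-o(1))\,\rho\ell\int_{1/\ell}^{\ell}\frac{dy}{(1+y)^2}=(1-o(1))\,\rho\ell .$$

These estimates are uniform in $\mu$, so
$$\mathcal J^*\ge(1-o(1))\,N\rho\ell .\tag{12}$$

### B.3 The cost of one cycle

For $i=1,\dots,N$ in turn, spend clock time $1$ at $t_{\min}$ and then clock time $1/\ell$ at $\tau_i$. The period is $P=N(1+1/\ell)$. In each coordinate,
$$\Lambda(u)=\int_0^\infty\exp\Big(-\int_u^{u+r}a\Big)\,dr .$$

**Shared coordinates.** At $t_{\min}$ we have $a=v=1$. Every interval of length $r$ spends at least $(r-1/\ell)/(1+1/\ell)$ there. Hence $\Lambda\le(1+1/\ell)e^{1/\ell}=1+o(1)$.

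For a coordinate of block $i$, we split $\int_0^Pva\Lambda^2\,du$ into three parts. The visits to $t_{\min}$ contribute at most $(1+o(1))N$. The bursts at $\tau_k$ with $k\ne i$ have $a=\beta$, and contribute $O(N\rho\beta)=o(N)$ for small $\beta$. On the burst at $\tau_i$, equation (2) gives $a\Lambda^2=\Lambda+(\Lambda^2/2)'$. This burst therefore contributes $O(\rho)=o(N)$, uniformly in $\kappa$.

Each shared coordinate thus costs at most $1+o(1)$. Together they cost at most $(1+o(1))N\ell^2$.

**Private coordinates.** Over each period, $\int a\ge1/\ell$. Hence $\Lambda\le P/(1-e^{-1/\ell})\le2P\ell$. For $\beta\le1/(P\ell)$, the mean of $va$ is at most $2\rho/(P\ell)$. The $MN$ private coordinates together cost at most
$$MN\cdot2\delta\cdot(2P\ell)^2\cdot\frac{2\rho}{P\ell}=16P\ell=o(N\ell^2).$$

It follows that $\mathcal C^*\le(1+o(1))N\ell^2$. Together with (12), this gives $\mathcal J^*/\mathcal C^*\ge(1-o(1))\,\rho/\log\rho$. ∎
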